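# Why-Not Explanations in Constant Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of ten Cate, Civili, Sherkhonov and Tan, a tuple missing from a query result is explained by a tuple of concepts that covers it and covers no answer. Their algorithms for most-general explanations read the entire query result. We ask when an index of size linear in the *database* can return a most-general explanation for any missing tuple in *constant time*.

We answer this question for the selection-free ontology derived from the instance, over schemas without constraints. The answer covers all constant-free conjunctive queries that are self-join-free, or that are minimal and leave some relation of the schema unused. It depends on the number of *open faces* of the query: sets of answer variables that are linked through quantified variables but lie in no common atom. With at most one open face, the index exists. With two or more, every index for $N$ facts with $N\,\mathrm{polylog}\,N$ cells of polylogarithmic size needs $\Omega(\log N/\log\log N)$ probes, even if it may err with probability $1/3$. This lower bound is unconditional.

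For deciding whether a tuple is an answer, the threshold is zero open faces. Thus, for some queries, explaining why a tuple is missing is provably easier than checking that it is missing. For self-join-free queries we also classify the problem of listing all most-general explanations, and we extend the dichotomy to the schema-derived ontology.

## 1. Introduction and Results

A user who does not find an expected tuple in a query result will want to know why. One kind of reply proposes a change to the data [11, 17], and another points to the responsible part of the query [10]. Ten Cate, Civili, Sherkhonov and Tan [8] proposed a third, which places the missing tuple inside a larger gap in the result and describes the gap by concepts of an ontology. In their running example, the query

$$\exists z.\ \text{Train-Connections}(x,z)\wedge\text{Train-Connections}(z,y)$$

does not return ⟨Amsterdam, New York⟩, and this is explained by ⟨European-City, US-City⟩. The preferred explanations are the *most general* ones. For the selection-free ontology derived from the instance, one of them can be found in polynomial time [8].

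That algorithm receives the query result as part of its input, and it makes no use of the structure of the query. Using this structure is left in [8] as future work. The result of a query, however, can be far larger than the database. For the query above it can be quadratic. A system that serves many why-not questions would prefer neither to store the result nor to scan it for each question.

**A new question about why-not explanations:** *For which queries can a linear-size index return a most-general explanation for every missing tuple in constant time?*

One might expect these to be the queries whose answers can be recognized in constant time, or perhaps fewer, since an explanation asserts that many tuples are missing at once. Two features of why-not questions change the picture. The question itself tells us that the tuple is missing. Moreover, we may choose which most-general explanation to return. We determine exactly how much these two features are worth.

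Group the atoms of a conjunctive query $q$ into *blocks*, joining two atoms whenever they share a quantified variable. A *face* is a set of answer variables that all occur in one block. It is *open* if no atom of $q$ contains all of its variables. Let $\nu(q)$ be the number of open faces.

Throughout, the schema has no constraints, and $q$ is fixed, minimal, and free of constants and comparisons. Unless we say otherwise, the ontology is the selection-free one derived from the instance. Call a problem *easy* if linear space and constant time suffice. We prove the following.

- Returning one most-general explanation is easy if $\nu(q)\le 1$. It is not easy if $\nu(q)\ge 2$, provided that $q$ is self-join-free or some relation of the schema does not occur in $q$. This proviso cannot be dropped.
- Deciding whether a tuple is an answer is easy if and only if $\nu(q)=0$.
- For self-join-free $q$, returning all most-general explanations is easy if and only if no proper projection of $q$ has an open face.

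Each negative statement is an unconditional cell-probe lower bound that holds for randomized indexes. With $s$ cells of $w$ bits and $t$ probes, we show $t+1=\Omega(\log N/\log(sw/N))$ on instances with $N$ facts.

The train query has exactly one open face, namely $\{x,y\}$. So its missing tuples can be explained in constant time from linear space, although they cannot be recognized within these resources.

The main difficulty lies in queries with two open faces in different blocks. An index for such a query never has to decide whether a given block fails. It knows that one of the two fails, and it only has to name one that does. A reduction that makes one block trivially true or trivially false therefore reveals nothing about the other. We embed two independent hard problems into the query at once, however the faces overlap, and show that choosing between them is already hard.

**More related work:** Constant-time membership tests for conjunctive queries have been studied alongside enumeration and updates [3, 5]. The lower bounds in [6, 12, 16] are polynomial, and hence quantitatively stronger than ours, but they rest on conjectures and do not concern explanations. Our blocks are essentially the components used by Durand and Mengel [13]. Tagging constants with variables, and using minimality to handle self-joins, are standard devices (see, e.g., [5, 7]). Explanations built from nominals and $\top$ alone are close to the minimal failing subqueries of cooperative query answering [15].

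Our source of hardness is lopsided set disjointness [1, 19, 20], combined with the parallel-query technique of Pătraşcu and Thorup [21]. Pătraşcu [20] obtained trade-offs of the same form in this way for reachability and range queries. Lemma 5.1 is an average-case variant of those arguments. We prove it in full and claim no novelty for its method. Choosing a positive instance out of two is the subject of P-selectivity [22] and of the choice problem in communication complexity [4]. Our contribution is the classification of queries, together with the algorithm and the embedding that establish it.

**Outline:** Section 2 fixes notation, and Section 3 defines the problems and states the main theorem. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 treats the listing of all explanations, other derived ontologies, and self-joins.

## 2. Preliminaries

A *schema* $\mathbf S$ is a finite set of relation names, each of positive arity. An *instance* $I$ is a finite set of facts over an infinite, densely ordered set $\mathbf{Const}$ of constants, and $\mathrm{adom}(I)$ is the set of constants occurring in $I$. We write $[n]=\{1,\dots,n\}$. Logarithms are binary. The schema and the query are fixed, and hidden constants may depend on them.

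**Queries.** A *conjunctive query* (CQ) $q$ is a finite set of atoms whose arguments are variables, together with a nonempty set $X$ of *answer variables*, each of which occurs in some atom. The other variables are *quantified*. We index tuples by $X$. The result $q(I)$ consists of the restrictions to $X$ of the homomorphisms from $q$ to $I$.

A CQ is *self-join-free* if no relation name occurs in two atoms. It is *minimal* if every homomorphism from $q$ to itself that fixes $X$ pointwise is a bijection on the variables. Self-join-free CQs are minimal, and every CQ is equivalent to a minimal one [9].

**Concepts.** We recall the definitions of [8]. A concept of the language $L_{\mathbf S}$ is a conjunction of expressions of the forms

$$\top,\qquad \{c\},\qquad \pi_A(R),\qquad \pi_A(\sigma_\psi(R)).$$

Here $c$ is a constant, $A$ is an attribute of $R$, and $\psi$ is a conjunction of comparisons ($=,<,>,\le,\ge$) between attributes and constants. The *extension* $C^I$ of a concept $C$ is obtained by evaluating it on $I$, where $\top^I=\mathbf{Const}$ and conjunction is intersection. We call $\{c\}$ a *nominal* and $\pi_A(R)$ a *column*. A concept is *selection-free* if it does not use $\sigma$.

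In the ontology $\mathcal O_I$ derived from the instance, $C\sqsubseteq C'$ means $C^I\subseteq C'^I$. In the ontology $\mathcal O_{\mathbf S}$ derived from the schema, it means that this inclusion holds in every instance.

**Definition 2.1 (Explanation [8]).** Let $\bar a\notin q(I)$. An *explanation* for $\bar a$ is a tuple of concepts $E=(C_x)_{x\in X}$ whose *box* $\prod_{x}C_x^I$ contains $\bar a$ and is disjoint from $q(I)$. We write $E\le E'$ if $C_x\sqsubseteq C'_x$ for all $x$, and call $E$ and $E'$ *equivalent* if also $E'\le E$. An explanation $E$ is a *most-general explanation* (MGE) if every explanation $E'\ge E$ is equivalent to $E$.

Until Section 6, concepts are selection-free and are ordered as in $\mathcal O_I$.

## 3. Explanation Indexes

We study three problems. In each of them, $I$ is preprocessed and a tuple $\bar a$ arrives afterwards.

- **Membership:** decide whether $\bar a\in q(I)$.
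- **One-MGE:** given that $\bar a\notin q(I)$, return an MGE for $\bar a$.
- **All-MGE:** given that $\bar a\notin q(I)$, return all MGEs for $\bar a$, up to equivalence.

**Definition 3.1 (Index).** An *$(s,w,t)$-index for size $N$* encodes every instance with at most $N$ facts in $s$ memory cells of $w$ bits. Given $\bar a$, it reads at most $t$ cells, adaptively, and produces an output. Computation is free, and both phases may use shared random coins. For every instance and every admissible $\bar a$, the output must be correct with probability at least $2/3$. We assume $s\ge N$ and $w\ge\log s$.

**Definition 3.2 (Easy and hard).** A problem is *easy* for $q$ if a word RAM can solve it without error in worst-case constant time, using $O(N)$ words of $O(\log N)$ bits. As usual, a constant occupies one word. The problem is *hard* for $q$ if there is $c>0$ such that, for all sufficiently large $N$, every $(s,w,t)$-index for size $N$ satisfies

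$$t+1\ \ge\ c\cdot\frac{\log N}{\log(sw/N)}.$$

Our hard instances use $O(N)$ constants altogether, so the lower bounds apply to the word RAM. With logarithmic words, a hard problem needs space $N^{1+\Omega(1)}$ for constant time. In particular, it is not easy.

**Definition 3.3 (Open face).** Call two atoms of $q$ adjacent if they share a quantified variable. A *block* is a connected component of the resulting graph on the atoms. The *boundary* $\partial K$ of a block $K$ is the set of answer variables occurring in $K$. A *face* is a subset of a boundary. A face is *guarded* if some atom of $q$, in any block, contains all of its variables, and *open* otherwise. We write $\nu(q)$ for the number of open faces.

An open face has at least two variables, and a face that contains an open face is open.

**Theorem 3.4 (Dichotomy).** *Let $q$ be a minimal CQ over a schema $\mathbf S$ without constraints, and consider explanations with respect to selection-free $\mathcal O_I$.*

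1. *If $\nu(q)\le 1$, then One-MGE is easy.*
2. *If $\nu(q)\ge 2$, and $q$ is self-join-free or some relation name of $\mathbf S$ does not occur in $q$, then One-MGE is hard.*
3. *Membership is easy if $\nu(q)=0$, and hard otherwise.*

**Example 3.5.** Let $R_1,\dots,R_4$ list the connections offered by four carriers, and consider

$$
\begin{aligned}
q_1(x,z,y)&=R_1(x,z)\wedge R_2(z,y),\\
q_2(x,y)&=\exists z.\ R_1(x,z)\wedge R_2(z,y),\\
q_3(x,y,u)&=q_2(x,y)\wedge R_3(y,u),\\
q_4(x,y,u)&=q_2(x,y)\wedge\exists z'.\ R_3(y,z')\wedge R_4(z',u),\\
q_5(x,y,u)&=\exists z.\ R_1(x,z)\wedge R_2(y,z)\wedge R_3(u,z).
\end{aligned}
$$

Theorems 3.4 and 6.1 classify these queries as follows.

| Query | Open faces | Membership | One-MGE | All-MGE |
|---|---|---|---|---|
| $q_1$ | none | easy | easy | hard |
| $q_2$ | $xy$ | hard | easy | easy |
| $q_3$ | $xy$ | hard | easy | hard |
| $q_4$ | $xy,\ yu$ | hard | hard | hard |
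| $q_5$ | $xy,\ xu,\ yu,\ xyu$ | hard | hard | hard |

The three problems thus have three different classes of easy queries. □

## 4. An Algorithm for Constant-Time Explanations

The algorithm first finds a face that is responsible for the absence of $\bar a$, and then generalizes inside that face. Say that $F\subseteq X$ *refutes* $\bar a$ if no tuple of $q(I)$ agrees with $\bar a$ on $F$.

**Lemma 4.1.** *We have $\bar a\notin q(I)$ if and only if some boundary refutes $\bar a$.*

*Proof.* An answer is refuted by no set. Conversely, suppose that no boundary refutes $\bar a$. Then each block $K$ has a homomorphism to $I$ that agrees with $\bar a$ on $\partial K$. Distinct blocks share only answer variables, so these homomorphisms combine into one that witnesses $\bar a\in q(I)$. ∎

Let $\mathcal P$ be the finite set of conjunctions of distinct columns, with $\top$ as the empty conjunction. A concept containing $a_x$ either has a nominal conjunct, in which case its extension is $\{a_x\}$, or is equivalent to a member of $\mathcal P$.

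For $F\subseteq X$ and $\bar C\in\mathcal P^{X\setminus F}$, let $E(F,\bar C)$ be the tuple with $\{a_x\}$ at each $x\in F$ and $C_x$ elsewhere. Define the table

$$T(F,\bar C)=\{\bar b|_F \;:\; \bar b\in q(I)\text{ and } b_x\in C_x^I\text{ for all }x\notin F\},$$

which does not depend on $\bar a$. Then $E(F,\bar C)$ is an explanation if and only if

$$a_x\in C_x^I\text{ for all }x\notin F,\quad\text{and}\quad \bar a|_F\notin T(F,\bar C).\tag{1}$$

In particular, $F$ refutes $\bar a$ if and only if $\bar a|_F\notin T(F,\bar\top)$.

Let $\rho(F)$ be the least total weight of a nonnegative weighting of the atoms in which the atoms containing each $x\in F$ have total weight at least $1$. The fractional edge cover bound [2], applied to the projections of the atoms onto $F$, says that the projection of $q(I)$ onto $F$ has at most $N^{\rho(F)}$ tuples. Note that $\rho$ is monotone, and that a face $F$ is guarded if and only if $\rho(F)\le1$.

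Choose a face $F^*$ that is inclusion-maximal among the faces maximizing $\rho$. By monotonicity, no face properly contains $F^*$. Let $\rho_2(q)$ be the maximum of $\rho(F)$ over the faces $F\ne F^*$. The index stores:

- the extension of every concept in $\mathcal P\setminus\{\top\}$, with its cardinality;
- the table $T(F,\bar C)$ for every face $F\neq F^*$ and every $\bar C$.

Each set is kept in a static dictionary, which takes linear space, has worst-case constant lookup time, and is built in expected linear time [14].

The *weight* of a tuple of concepts is the sum of the cardinalities of their extensions, where $\mathbf{Const}$ counts as $|\mathrm{adom}(I)|+2$.

> **Algorithm 1: Face Search Algorithm**
>
> **Input:** a tuple $\bar a\notin q(I)$. **Output:** an MGE for $\bar a$.
>
> 1. If some face other than $F^*$ refutes $\bar a$, let $F$ be such a face. Otherwise let $F=F^*$.
> 2. Let $\mathcal X=\{E(F,\bar\top)\}$.
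> 3. For each $F'\subsetneq F$ and each $\bar C\in\mathcal P^{X\setminus F'}$ with $C_x=\top$ for all $x\notin F$: if $E(F',\bar C)$ satisfies (1), add it to $\mathcal X$.
> 4. Return a member of $\mathcal X$ of maximum weight.

The algorithm never tests $F^*$. When it selects $F^*$ in line 1, it does so by elimination.

**Theorem 4.2 (Correctness and cost of the Face Search Algorithm).** *For every CQ $q$, the following hold.*

1. *Algorithm 1 returns an MGE for $\bar a$ in constant time.*
2. *The index has size $O(N+N^{\rho_2(q)})$ and can be built in expected polynomial time.*
3. *If $\nu(q)\le1$, its size is $O(N)$. If, in addition, $q$ is acyclic, it can be built in expected time $O(N)$.*

*Proof.* (1) The face $F$ chosen in line 1 refutes $\bar a$. For $F=F^*$ this follows from Lemma 4.1, because $\bar a\notin q(I)$ and no other face refutes $\bar a$. Hence every member of $\mathcal X$ is an explanation. Each $F'$ in line 3 is a face, and it differs from $F^*$ because no face properly contains $F^*$. So every table consulted is stored, and the number of lookups is constant.

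Suppose that an explanation $E'$ is strictly more general than the output. Its concepts outside $F$ have extension $\mathbf{Const}$. Each of its concepts on $F$ is equivalent to $\{a_x\}$ or to a member of $\mathcal P$. Thus $E'$ is equivalent to a member of $\mathcal X$. That member has strictly larger weight than the output, a contradiction.

(2) There are constantly many stored sets. Each extension has size $O(N)$, and each table has at most $N^{\rho_2(q)}$ entries. Each is the result of a fixed CQ.

(3) If $\nu(q)\le1$, every face other than $F^*$ is guarded, so $\rho_2(q)\le1$. Suppose also that $q$ is acyclic. Adding the unary conditions $x\in C_x^I$ preserves acyclicity. Semijoin reduction [23] then finds, in linear time, the tuples of each atom that extend to a homomorphism of the whole query. Projecting those of an atom that guards $F$ gives $T(F,\bar C)$. ∎

This proves Theorem 3.4(1). The upper bound in Theorem 3.4(3) also follows. If $\nu(q)=0$, we can store $T(\partial K,\bar\top)$ for every block $K$ in linear space and apply Lemma 4.1.

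## 5. Lower Bounds

We first describe a problem on which a fast index can do little better than guess. We then embed one or two copies of it into an arbitrary query with open faces. Finally, we show that every MGE reveals information about the embedded copies.

### 5.1 Stores and tests

Fix positive integers $M,\ell,B$. A *store* is a set $D\subseteq[M]\times[\ell]\times[B]$. A *test* is a pair $(g,y)\in[M]\times[B]^\ell$, and its *triples* are $(g,j,y_j)$ for $j\in[\ell]$. The test *hits* $D$ if one of its triples belongs to $D$, and *misses* $D$ otherwise. A *random store* contains each triple independently with probability $1-2^{-1/\ell}$, so that every test hits it with probability $1/2$.

A *distinguisher* deterministically encodes each store in $s$ cells of $w$ bits, and accepts or rejects a test after at most $t$ probes. Its *advantage*, for a random store and an independent uniform test, is

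$$\Pr[\text{accept and miss}]-\Pr[\text{accept and hit}].$$

**Lemma 5.1.** *Let $\varepsilon=1/200$. There is a constant $B_0$ such that, if $B\ge B_0$, $M\le s\le 2^w$,*

$$t\log(es/M)\le\varepsilon\,\ell\log B\qquad\text{and}\qquad \sqrt B\ge\varepsilon^{-3}\ell\,(tw+1),\tag{2}$$

*then every distinguisher has advantage less than $1/24$.*

*Proof.* A *batch* $\mathbf y=(y_g)_{g\in[M]}$ specifies one test $(g,y_g)$ for each $g$. Run the distinguisher on all $M$ tests. The *transcript* is the set of cells probed, together with their contents.

For a transcript $\pi$, let $Y_\pi$ be the set of batches whose runs, with probes answered according to $\pi$, stay within $\pi$ and together probe all of it. Both $Y_\pi$ and the outcomes of these runs are determined by $\pi$ alone. Let $a_\pi$ be the probability that $(g,y_g)$ is accepted, for uniform $\mathbf y\in Y_\pi$ and uniform $g$.

There are at most $(s2^w+1)^{Mt}\le 2^{3wMt}$ transcripts in total. For a fixed store, a transcript is determined by its set of at most $Mt$ addresses. So at most

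$$Q=(es/M)^{Mt}$$

transcripts occur for that store, and their sets $Y_\pi$ partition the batches. Call $\pi$ *large* if $|Y_\pi|\ge\varepsilon B^{M\ell}/Q$. For every store, all but an $\varepsilon$ fraction of the batches have a large transcript.

*Step 1: a large transcript spreads its tests.* Fix a large $\pi$, and let $\mathbf y$ be uniform in $Y_\pi$. Call a triple $(g,j,\beta)$ *heavy* if $\Pr[y_{g,j}=\beta]>B^{-1/2}$, and *light* otherwise. Let $\eta_{g,j}$ be the probability that $(g,j,y_{g,j})$ is heavy. At most $\sqrt B$ values $\beta$ are heavy for a given $(g,j)$, so the entropy of $y_{g,j}$ satisfies

$$H(y_{g,j})\le 1+\log B-\tfrac12\eta_{g,j}\log B.$$

By subadditivity of entropy,

$$\sum_{g,j}H(y_{g,j})\ \ge\ \log|Y_\pi|\ \ge\ M\ell\log B-Mt\log(es/M)-\log(1/\varepsilon).$$

By (2), the average $\eta$ of the numbers $\eta_{g,j}$ is therefore at most $2\varepsilon+(2+2\log(1/\varepsilon))/\log B$. This is at most $3\varepsilon$ if $B_0$ is large enough.

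*Step 2: concentration.* For an arbitrary store $D$, whether or not its encoding agrees with $\pi$, let $f_\pi(D)$ be the probability that $(g,y_g)$ is accepted according to $\pi$ and has a light triple in $D$. The probability is over uniform $\mathbf y\in Y_\pi$ and uniform $g$.

A test with $p\ell$ light triples has one of them in a random store with probability $1-2^{-p}\ge p/2$. Hence

$$\mathbb E_D\, f_\pi(D)\ \ge\ (a_\pi-\eta)/2\ \ge\ a_\pi/2-3\varepsilon/2.$$

Adding or removing a light triple $(g,j,\beta)$ changes $f_\pi$ by at most $\Pr[y_{g,j}=\beta]/M$, and heavy triples have no effect. These bounds sum to at most $\ell$, and each is at most $1/(M\sqrt B)$. So their squares sum to at most $\ell/(M\sqrt B)$.

McDiarmid's inequality [18] says that a function of independent variables with difference bounds $c_i$ falls more than $\varepsilon$ below its mean with probability at most $\exp(-2\varepsilon^2/\sum_i c_i^2)$. Together with (2), it gives

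$$\Pr_D\big[f_\pi(D)<a_\pi/2-5\varepsilon/2\big]\ \le\ e^{-2\varepsilon^2M\sqrt B/\ell}\ \le\ e^{-2M(tw+1)/\varepsilon}\ \le\ \varepsilon\,2^{-3wMt}.$$

*Step 3: averaging.* By a union bound, with probability at least $1-\varepsilon$ the store $D$ satisfies $f_\pi(D)\ge a_\pi/2-5\varepsilon/2$ for all large $\pi$. For such a $D$, averaging over the transcripts that occur for $D$ yields

$$\Pr[\text{accept and hit}\mid D]\ \ge\ \tfrac12\big(\Pr[\text{accept}\mid D]-\varepsilon\big)-\tfrac52\varepsilon.$$

The advantage equals $\Pr[\text{accept}]-2\Pr[\text{accept and hit}]$. Conditioned on such a $D$ it is at most $6\varepsilon$, and conditioned on any other $D$ it is at most $1$. Overall it is at most $7\varepsilon<1/24$. ∎

### 5.2 Instances from open faces

Let $q$ be minimal. We give one construction for three settings. Each setting specifies one or two blocks $K_i$, with open faces $U_i\subseteq\partial K_i$.

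- **(T)** There is one block, and $U_1=\partial K_1$.
- **(A)** There is one block, and $U_1=\partial K_1\setminus\{v\}$ for some $v\in\partial K_1$.
- **(B)** There are two blocks, $U_1=\partial K_1$ and $U_2=\partial K_2$, and neither face contains the other.

**Lemma 5.2.** *If $\nu(q)\ge1$, then setting (T) applies. If $\nu(q)\ge2$, then setting (A) or setting (B) applies.*

*Proof.* A boundary containing an open face is open, which gives (T). If some open face $F$ is a proper subset of a boundary $\partial K$, any $v\in\partial K\setminus F$ gives (A). Otherwise every open face is a boundary and no open face properly contains another, so any two open faces give (B). ∎

Since $U_i$ is open, $K_i$ has more than one atom. Consequently, every atom of $K_i$ contains a quantified variable.

**Coordinates.** We define a finite set $\Gamma$ of *coordinates*, and a set $\Gamma(x)\subseteq\Gamma$ *carried* by each answer variable $x$. In (T) and (A), let $\Gamma=U_1$, and let $\Gamma(x)=\{x\}$ for $x\in U_1$. In (B), let

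$$\Gamma=(U_1\cap U_2)\ \cup\ \big((U_1\setminus U_2)\times(U_2\setminus U_1)\big).$$

Here a variable of $U_1\cap U_2$ carries itself, and any other variable of $U_1\cup U_2$ carries the pairs in which it occurs. In all settings the remaining answer variables carry nothing. We write $\Gamma(W)=\bigcup_{x\in W}\Gamma(x)$. The following properties hold.

- **(P1)** For each $i$, the sets $\Gamma(x)$ with $x\in U_i$ are nonempty and partition $\Gamma$.
- **(P2)** The answer variables of any one atom carry a proper subset of $\Gamma$.

Property (P1) is immediate. For (P2), note that every atom omits a variable of each $U_i$. This settles (T) and (A). In (B), the atom omits either a variable of $U_1\cap U_2$, or both some $u_1\in U_1\setminus U_2$ and some $u_2\in U_2\setminus U_1$. Accordingly it lacks that variable's coordinate or the coordinate $(u_1,u_2)$.

For each $i$, choose an atom $\alpha_i$ of $K_i$ whose set $W_i$ of variables from $U_i$ is inclusion-maximal among the atoms of $K_i$. As $U_i$ is open, we can pick $x_i\in U_i\setminus W_i$ and $\gamma_i\in\Gamma(x_i)$. Put

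$$\Delta_i=\Gamma\setminus\big(\Gamma(W_i)\cup\{\gamma_i\}\big).$$

Let $r=|\Gamma|\ge2$ and $M=B^{\ell(r-1)}$. A *point* is a map $\omega:\Gamma\to[B]^\ell$. For each $i$, we identify points with tests by reading $\omega$ as

$$\big(g^i(\omega),\,y^i(\omega)\big)=\big(\omega|_{\Gamma\setminus\{\gamma_i\}},\ \omega(\gamma_i)\big).$$

Fix one store $D_i$ for each $i$. We say that $\omega$ hits or misses $D_i$ if this test does.

**The instance.** An *intended assignment* is specified by a point $\omega$, a *sign* $\theta(x)\in\{-,0,+\}$ for each $x\in X$, and a *reason* for each $i$. The reason for $i$ must be one of the following:

- a variable $u\in U_i$ with $\theta(u)\ne0$;
- a triple $(\omega|_{\Delta_i},j,\beta)$ with $\beta=y^i(\omega)_j$ and $(g^i(\omega),j,\beta)\in D_i$. In setting (A), this kind of reason is allowed only if $\theta(v)\ne0$.

The assignment maps

- each answer variable $x$ to $(x,\omega|_{\Gamma(x)},\theta(x))$;
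- each quantified variable $z$ of $K_i$ to $(z,\text{the reason for }i)$;
- every other quantified variable $z$ to $(z,0)$.

We regard these values as constants and call the first component the *tag*. The two *twins* of $(x,p,0)$ are $(x,p,-)$ and $(x,p,+)$. We order the values so that $(x,p,-)<(x,p,0)<(x,p,+)$ are consecutive. The order matters only in Section 6.

The instance $I$ consists of the images of all atoms of $q$ under all intended assignments. In setting (A), if $\mathbf S$ has a relation name $P$ that does not occur in $q$, we also add $P(c,\dots,c)$ for the three values $c$ with tag $v$.

Let $\bar a^{\omega,\theta}$ be the tuple $\big((x,\omega|_{\Gamma(x)},\theta(x))\big)_{x\in X}$. We write $\bar a^\omega$ when all signs are $0$.

**Lemma 5.3.** *There is a constant $\kappa$ such that $I$ has at most $\kappa M\ell B$ facts. Its constants come from a set of size $O(M\ell B)$ that does not depend on the stores.*

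*Proof.* The image of an atom outside the blocks $K_i$ is determined by the signs and by the restriction of $\omega$ to a fixed proper subset of $\Gamma$, by (P2). This gives $O(M)$ images.

Consider an atom of $K_i$, and let $W$ be its set of variables from $U_i$. Its other answer variables carry nothing. Its image is thus determined by the signs, by a variable $u$ or a pair $(j,\beta)$, and by the restriction of $\omega$ to $\Gamma(W)\cup\Delta_i$. If this set were all of $\Gamma$, then (P1) would give $W\supseteq W_i\cup\{x_i\}$, contrary to the maximality of $W_i$. So the atom has $O(M\ell B)$ images.

These counts hold even when the stores contain all triples, which gives the second claim. ∎

**Lemma 5.4.** *For every point $\omega$, the following hold.*

1. *A selection-free concept that has no nominal conjunct and contains $a^\omega_x$ contains both twins of $a^\omega_x$.*
2. *Suppose that, for each $i$, either $\theta$ is nonzero somewhere on $U_i$, or $\omega$ hits $D_i$ and, in setting (A), $\theta(v)\ne0$. Then $\bar a^{\omega,\theta}\in q(I)$.*
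3. *Let $\bar b\in q(I)$ agree with $\bar a^\omega$ on $U_i$. In setting (A), assume also that $b_v$ has tag $v$. Then $\omega$ hits $D_i$, and in setting (A) the sign of $b_v$ is nonzero.*

*Proof.* (1) Changing a sign from $0$ to $+$ or $-$ keeps every reason valid. So a column of a relation of $q$ that contains $a^\omega_x$ contains its twins. The same is true of the columns of $P$, and of $\top$.

(2) The hypothesis supplies a reason for each $i$, and every intended assignment is a homomorphism from $q$ to $I$.

(3) Let $h$ be a homomorphism witnessing $\bar b\in q(I)$, and let $\tau$ map each constant to its tag. Then $\tau$ maps every fact over a relation of $q$ to an atom of $q$.

Define $\varphi$ as $\tau\circ h$ on the variables of $K_i$, and as the identity on all other variables. By hypothesis $\tau\circ h$ fixes $\partial K_i$, so $\varphi$ is a homomorphism from $q$ to itself that fixes $X$. By minimality it is a bijection. It therefore permutes the quantified variables of $K_i$, and hence also the atoms of $K_i$.

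On the variables of $K_i$, put $h'=h\circ\varphi^{-1}$. This map sends the atoms of $K_i$ to facts, agrees with $\bar b$ on $\partial K_i$, and sends each variable to a constant tagged with that variable. Consequently, for every atom $\alpha$ of $K_i$, some intended assignment $h_\alpha$ agrees with $h'$ on the variables of $\alpha$. Let $\omega_\alpha$ be its point.

If two atoms share a quantified variable, their assignments have the same reason for $i$. Since $K_i$ is connected, all the $h_\alpha$ have the same reason for $i$. This reason is not a variable $u\in U_i$. Otherwise, an atom of $K_i$ containing $u$ would show that $b_u$ has a nonzero sign.

The reason is therefore a triple $(\delta,j,\beta)$. In setting (A), an atom of $K_i$ containing $v$ now shows that $b_v$ has a nonzero sign.

If $\alpha$ contains $x\in U_i$, then $\omega_\alpha$ agrees with $\omega$ on $\Gamma(x)$. Every coordinate is carried by some $x\in U_i$, and every such $x$ occurs in $K_i$. Hence $\delta=\omega|_{\Delta_i}$. Taking $x=x_i$ gives $\beta=y^i(\omega)_j$.

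Finally, $\omega_{\alpha_i}$ agrees with $\omega$ on $\Gamma(W_i)\cup\Delta_i=\Gamma\setminus\{\gamma_i\}$. The reason is valid for $h_{\alpha_i}$, so $(g^i(\omega),j,\beta)\in D_i$. Thus $\omega$ hits $D_i$. ∎

### 5.3 What a most-general explanation reveals

For a tuple of concepts $E$, let $\mathrm{Nom}(E)$ be the set of positions whose concept has a nominal conjunct. This set can be read from $E$ without consulting $I$.

Let $E$ be an explanation for $\bar a^\omega$, and let $\theta_E$ be $0$ on $\mathrm{Nom}(E)$ and $+$ elsewhere. By Lemma 5.4(1), the box of $E$ contains $\bar a^{\omega,\theta_E}$. Hence

$$\bar a^{\omega,\theta_E}\notin q(I).\tag{3}$$

**Lemma 5.5.** *In setting (A), suppose that $q$ is self-join-free or that some relation name does not occur in $q$. Then $\bar a^\omega\notin q(I)$ for every $\omega$. Moreover, for every MGE $E$ for $\bar a^\omega$, we have $v\in\mathrm{Nom}(E)$ if and only if $\omega$ hits $D_1$.*

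*Proof.* The first claim follows from Lemma 5.4(3), since $a_v^\omega$ has sign $0$. By (3) and Lemma 5.4(2), we have $U_1\subseteq\mathrm{Nom}(E)$, and if $\omega$ hits $D_1$ then also $v\in\mathrm{Nom}(E)$.

Suppose that $\omega$ misses $D_1$ and yet $v\in\mathrm{Nom}(E)$. Let $C=\top$ if $q$ is self-join-free, and $C=\pi_1(P)$ otherwise. In both cases, every answer $\bar b$ with $b_v\in C^I$ has $b_v$ tagged $v$. In the self-join-free case this is because all facts of a relation of $q$ are images of a single atom.

Replace the concept at $v$ by $C$. By Lemma 5.4(3), the result is still an explanation. It is strictly more general than $E$, because $C^I$ contains $a_v^\omega$ and its twins. This is a contradiction. ∎

**Lemma 5.6.** *In setting (B), suppose that $\omega$ misses $D_1$ or $D_2$. Then $\bar a^\omega\notin q(I)$. Moreover, for every MGE $E$ for $\bar a^\omega$, there is an $i$ such that $\mathrm{Nom}(E)=U_i$ and $\omega$ misses $D_i$.*

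*Proof.* By Lemma 5.4(3), $U_i$ refutes $\bar a^\omega$ whenever $\omega$ misses $D_i$. This gives the first claim.

By (3) and Lemma 5.4(2), there is an $i$ such that $U_i\subseteq\mathrm{Nom}(E)$ and $\omega$ misses $D_i$. Then $E(U_i,\bar\top)$ is an explanation, and $E\le E(U_i,\bar\top)$. Since $E$ is most general, the two are equivalent. So no position outside $U_i$ has a nominal conjunct. ∎

### 5.4 Proof of the lower bounds

We now prove Theorem 3.4(2) and the lower bound in Theorem 3.4(3). By Lemma 5.2, we may use setting (T) for Membership, and setting (A) or (B) for One-MGE.

**Parameters.** Let $N$ be large, and suppose we are given an $(s,w,t)$-index for size $N$. Put $\lambda=sw/N$, so that $\lambda\ge w\ge\log N$. Let $c=\varepsilon/(27r^2)$, and assume for a contradiction that $t+1<c\log N/\log\lambda$. Choose

$$B=\lceil\lambda^8\rceil,\qquad \ell=\Big\lfloor\frac{\log N}{(r-1)\log B}\Big\rfloor-2.$$

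We have $\log B\le9\log\lambda$ and $\log N/\log\lambda>27r^2$. It follows that $\ell\ge\log N/(9r\log\lambda)\ge1$, and hence $t\le 9rc\,\ell$. Also,

$$NB^{-3(r-1)}\le M\le NB^{-2}.$$

Since $\ell\le\lambda$, Lemma 5.3 gives $|I|\le\kappa N\ell/B\le N$ for large $N$. So the index applies to our instances.

Next, $es/M\le e\lambda B^{3(r-1)}\le B^{3r}$, and so

$$t\log(es/M)\le27r^2c\,\ell\log B=\varepsilon\,\ell\log B.$$

Since $t,\ell,w\le\lambda$, we also have $\varepsilon^{-3}\ell(tw+1)\le2\varepsilon^{-3}\lambda^3\le\sqrt B$ for large $N$. All hypotheses of Lemma 5.1 therefore hold.

It remains to construct a distinguisher with advantage at least $1/24$. It may use random choices that are independent of its store and its test, because these can be fixed by averaging.

**Setting (T).** By Lemma 5.4(2) and (3), $\bar a^\omega\in q(I)$ if and only if $\omega$ hits $D_1$. Encode $D_1$ by the index for $I$, and accept $\omega$ if the index reports that $\bar a^\omega$ is missing. The advantage is at least $\frac12\cdot\frac23-\frac12\cdot\frac13=\frac16$.

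**Setting (A).** Ask the index for an MGE $E$ for $\bar a^\omega$, and accept if $v\notin\mathrm{Nom}(E)$. By Lemma 5.5, the advantage is again at least $\frac16$.

**Setting (B).** Let $D_1$ and $D_2$ be independent random stores, and let $\omega$ be uniform. When $\omega$ misses at least one store, ask the index for an MGE $E$ for $\bar a^\omega$. Say that the index *chooses* $1$ if $\mathrm{Nom}(E)=U_1$, and that it chooses $2$ on any other output.

For $i\in\{1,2\}$, we define a distinguisher for $D_i$ that treats the other store $D_{3-i}$ as part of its random choices. It rejects, without any probe, if $\omega$ hits $D_{3-i}$. Otherwise $\bar a^\omega$ is a missing tuple, and it accepts if and only if the index chooses $i$. Its advantage is

$$\Pr[\omega\text{ misses both},\ i\text{ is chosen}]-\Pr[\omega\text{ hits only }D_i,\ i\text{ is chosen}].$$

Add these expressions for $i=1,2$. The first terms sum to $1/4$. By Lemma 5.6, the event in each second term requires the index to err, so it has probability at most $\frac14\cdot\frac13$. The two advantages thus sum to at least $\frac14-\frac16=\frac1{12}$, and one of them is at least $\frac1{24}$.

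In each setting we have contradicted Lemma 5.1. This completes the proof of Theorem 3.4. ∎

## 6. Variations of the Framework

**Listing all explanations.** Algorithm 1 relies on its freedom to choose a face. Without that freedom, the projections of the query come into play. For nonempty $V\subseteq X$, let $q_V$ have the atoms of $q$ and the answer variables $V$.

**Theorem 6.1.** *Let $q$ be self-join-free. With respect to selection-free $\mathcal O_I$, All-MGE is easy if $\nu(q_V)=0$ for every nonempty $V\subsetneq X$, and hard otherwise.*

*Proof.* Up to equivalence, every explanation has the form $E(V,\bar C)$, and there are constantly many such candidates. The candidate with $V=X$ is an explanation because $\bar a$ is missing. For $V=\emptyset$, each table $T(V,\bar C)$ is a single bit.

For any other $V$, the table $T(V,\bar C)$ is the result of $q_V$ extended with unary atoms on quantified variables, over relations of size $O(N)$. These atoms change neither the boundaries nor the guarded faces. If $\nu(q_V)=0$, the membership index at the end of Section 4 therefore tests (1) in constant time and linear space. We then select the maximal explanations, using the precomputed inclusions and cardinalities of the concepts in $\mathcal P$.

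Now suppose that $\nu(q_V)\ge1$ for some nonempty $V\subsetneq X$. The query $q_V$ is minimal, so Membership is hard for it. Given a tuple $\bar b$ over $V$, extend it to a tuple $\bar a$ over $X$ using a constant that occurs in none of the hard instances. Then $\bar a\notin q(I)$.

We have $\bar b\notin q_V(I)$ if and only if $E(V,\bar\top)$ is an explanation for $\bar a$. Every explanation lies below an MGE, so this holds if and only if some MGE has extension $\mathbf{Const}$ at all positions outside $V$. A concept has this extension exactly when all its conjuncts are $\top$. An index for All-MGE thus solves Membership for $q_V$ with no further probes. ∎

**Other derived ontologies.** For self-join-free queries, the threshold of one open face persists when subsumption is taken over all instances.

**Theorem 6.2.** *Let $q$ be a self-join-free CQ over a schema without constraints. With respect to $\mathcal O_{\mathbf S}$, with or without selections, One-MGE is easy if $\nu(q)\le1$ and hard otherwise. The lower bound also holds with respect to $\mathcal O_I$ with selections.*

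*Proof.* For the upper bound, find $F$ as in line 1 of Algorithm 1. Use the stored tables to find an inclusion-minimal refuting set $F'\subseteq F$, and return $E(F',\bar\top)$. Evaluating on the empty instance shows that a concept subsuming $\{a_x\}$ in $\mathcal O_{\mathbf S}$ is equivalent to $\{a_x\}$ or to $\top$. So the output is most general.

For the lower bound we use the instances of Section 5.2. We claim that any concept containing both $c=a_x^\omega$ and some $d\neq c$ contains a twin of $c$. By symmetry assume $d>c$, and let $c^+$ be the larger twin. The concept has no nominal conjunct.

Consider a conjunct $\pi_A(\sigma_\psi(R))$, where $\psi$ may be empty. Then $d\in\mathrm{adom}(I)$, so $c<c^+\le d$. We may omit the $P$-facts, as $q$ is self-join-free. The facts witnessing $c$ and $d$ are then images of the unique $R$-atom. Thus the comparisons of $\psi$ on the positions of $x$ hold for both $c$ and $d$, and hence for $c^+$. Changing the sign of $x$ in the fact witnessing $c$ now gives a witness for $c^+$. This proves the claim.

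Let $E$ be an MGE for $\bar a^\omega$. By the claim, its box contains a tuple $\bar a^{\omega,\theta}$ in which $\theta$ is zero exactly at the positions whose extension is a singleton. Lemma 5.4(2) now gives the following.

- In setting (A), the extensions on $U_1$ are singletons. If $\omega$ hits $D_1$, so is the extension at $v$.
- In setting (B), the extensions on $U_i$ are singletons for some $i$ such that $\omega$ misses $D_i$.

Suppose that the extensions on $U_i$ are singletons and that $\omega$ misses $D_i$. By Lemma 5.4(3), replacing all other concepts by $\top$ leaves an explanation, which is at least as general as $E$ in either ontology. So those concepts already have extension $\mathbf{Const}$.

Lemmas 5.5 and 5.6 therefore hold with $\mathrm{Nom}(E)$ replaced by the set of positions that have a conjunct other than $\top$. The argument of Section 5.4 applies unchanged. ∎

For $\mathcal O_I$ with selections there is no corresponding upper bound, because the explanation itself may have to be long.

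**Example 6.3.** Let $q(x)=P(x)$ and $P^I=\{b_1,\dots,b_n\}$, where $a<b_i<a'$ for all $i$. Take fresh constants $c_1,\dots,c_n$. Let $R^I$ consist of all pairs $(a,c_j)$ and $(a',c_j)$, and all pairs $(b_i,c_j)$ with $i\ne j$.

Every explanation for $a$ has its extension inside $\{a,a'\}$. The conjunction of the concepts $\pi_1(\sigma_{2=c_j}(R))$ attains this set, so every MGE has extension $\{a,a'\}$. A conjunct containing both $a$ and $a'$ excludes at most one $b_i$. Hence every MGE has at least $n=\Omega(\sqrt N)$ conjuncts. □

**Self-joins.** The proviso of Theorem 3.4(2) was used only in Lemma 5.5, where it supplied a concept that keeps the values of $v$ apart from those of other variables. Some such assumption is necessary.

**Proposition 6.4.** *Over the schema with a single binary relation $R$, there is a minimal CQ with four open faces for which One-MGE is easy with respect to selection-free $\mathcal O_I$.*

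*Proof.* With $i$ and $j$ ranging over $\{1,2,3\}$, let

$$q(y,x_1,x_2,x_3,u_1,u_2,u_3)=\exists z.\ \bigwedge_i\big(R(y,x_i)\wedge R(x_i,z)\big)\wedge\bigwedge_{i\ne j}R(x_i,u_j).$$

The query is minimal because $z$ is the only common successor of $x_1,x_2,x_3$. Its open faces are the four subsets of $F=\{x_1,x_2,x_3\}$ of size at least two.

Store the tables of all guarded faces. If one of these faces refutes $\bar a$, run lines 2–4 of Algorithm 1 on it. Otherwise $\bar a$ satisfies every atom that does not contain $z$, and $F$ refutes $\bar a$ by Lemma 4.1. In that case return $E(F,\bar\top)$.

A strictly more general explanation would have a concept without nominals at some position of $F$, say $x_1$. This concept contains $a_{x_2}$, which lies in both columns of $R$. Map $y$ to $a_y$, both $x_1$ and $x_2$ to $a_{x_2}$, the variable $x_3$ to $a_{x_3}$, and all other variables to $a_{u_1}$. This is a homomorphism, and it yields an answer inside the box, a contradiction. ∎

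By Theorem 3.4, the same query becomes hard as soon as a second relation is added to the schema.

## 7. Conclusion

For the queries and ontologies considered here, knowing that a tuple is missing makes up for exactly one open face. With at most one, a linear-size index finds a most-general explanation in constant time. With two, under the proviso of Theorem 3.4, no such index exists, and this requires no complexity assumption.

Several questions remain. We have not classified the queries with self-joins that use every relation of the schema, and Proposition 6.4 shows that their classification is different. Integrity constraints leave the index of Section 4 intact but may rule out our hard instances. Finally, for hard queries, the space needed for constant time lies between $N^{1+\Omega(1)}$ and $O(N^{\rho_2(q)})$. It would be interesting to determine the exponent, even under a conjecture on set disjointness.
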